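# A SHORT PROOF OF THE RATE OPTIMALITY OF LOCAL POLYNOMIAL ESTIMATORS IN REGRESSION MODELS WITH BOUNDED CONDITIONAL VARIANCES

Claude

*Autonomous unpublished manuscript*

Liese and Steinke showed that local polynomials estimate a derivative of a Hölder regression function at a point with the optimal stochastic rate. The observations are independent with bounded conditional variances, and the rescaled average design converges to a positive multiple of Lebesgue measure. We give a short, self-contained proof, valid for every bounded, nonnegative, compactly supported kernel that is bounded away from zero on some ball. That no faster rate is possible follows from a union bound, without likelihood ratios, divergences or testing inequalities. That the rate is attained follows from the normal equations and one variance estimate.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent vectors in $\mathbb R^d\times\mathbb R$ with

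$$m(x)=\mathbb E[Y_i\,|\,X_i=x],\qquad v_i(x)=\mathbb V[Y_i\,|\,X_i=x]. \tag{1}$$

The regression function $m$ is common to all observations. The covariables may have different distributions, and they may be nonrandom. We wish to estimate $D_\gamma m(x_0)$ when $m$ has smoothness $p$ near $x_0$.

For i.i.d. observations Stone [8] identified the optimal rate $r=(p-|\gamma|)/(2p+d)$. Liese and Steinke [7, Theorem 8] proved that this rate remains optimal, and is attained by local polynomials, under bounded conditional variances and an asymptotic condition on the average distribution of the covariables.

The usual way to exclude faster rates is to fix a regular family of response distributions, typically normal, and to perturb $m$ by a small bump. The resulting models are compared by likelihood ratios or divergences, see Stone [8], Hall [6], Donoho and Liu [3] and Tsybakov [10, Section 2.5]. In [7] the Hellinger integral is used. Another route is the van Trees inequality, see Gill and Levit [5] and Young [11]. On these routes one evaluates a measure of information for one observation, passes to the whole sample, and applies an inequality that turns the result into a bound on the error.

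Our purpose is to prove the theorem of [7] without these three steps. We keep the bump, but let it be carried by rare, large responses. With high probability all responses are then zero, and the estimator cannot see the height of the bump.

The use of rare, large values is not new. For the estimation of a mean it goes back to Bahadur and Savage [1], and Devroye et al. [2, Theorem 3.1] use scaled Bernoulli variables. The closest construction is that of Tajdini et al. [9, Theorem 3] for linear regression with infinite variance. Zhao [12, Proposition 6.1] combines perturbed mixture weights with Assouad's method for Hölder functions in a pricing problem. What we add is the observation that rare responses, localized by a smooth bump, belong to the class of [7] and reduce its pointwise lower bound to a union bound.

The argument for attainability is a shortened form of the classical one, for which see [8] and [10, Section 1.6]. Like Gaïffas [4, Proposition 1], we center the normal equations at an approximating polynomial and use a smallest eigenvalue. We then treat both sides of the equations with the same unconditional variance estimate. No formula for the estimator, its weights, its bias or its variance is needed.

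Section 2 describes the model and states the rate of the estimator. Section 3 contains the lower bound and the main theorem. Section 4 comments on the assumptions, and Section 5 proves the result of Section 2.

## 2. LOCAL POLYNOMIAL ESTIMATOR

Fix $x_0\in\mathbb R^d$, an open neighborhood $U$ of $x_0$, an integer $s\ge0$, a multi-index $\gamma$ with $|\gamma|\le s$, and constants $\eta\in(0,1]$ and $L,V,c_0>0$. Put

$$p=s+\eta,\qquad r=\frac{p-|\gamma|}{2p+d},\qquad h=c_0n^{-1/(2p+d)},\qquad Z_i=\frac{x_0-X_i}{h}.$$

The distributions $\mu_1,\dots,\mu_n$ of the covariables are given and may depend on $n$. The class $\mathcal P_n=\mathcal P_n(\mu,L,V,s,\eta)$ consists of all distributions $P$ of $n$ independent pairs satisfying (1) such that

- $X_i$ has distribution $\mu_i$;
- each $v_i$ is continuous and at most $V$ on $U$;
- $m\in\mathbf C^s(U)$ and

$$|D_\alpha m(x)-D_\alpha m(y)|\le L\|x-y\|^\eta,\qquad x,y\in U,\quad|\alpha|=s. \tag{2}$$

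Each $P$ is understood to come with its function $m$, and we write $\kappa(P)=D_\gamma m(x_0)$.

The design condition is that, for some number $f(x_0)>0$,

$$\frac1{nh^d}\sum_{i=1}^n\mathbb E\,w(Z_i)\longrightarrow f(x_0)\int w(z)\,\mathrm dz \tag{3}$$

for every continuous $w$ with compact support. This is condition (16) of [7], with $w(z)$ replaced by $w(-z)$. Rescaling $w$ shows that it does not depend on $c_0$.

The kernel $K$ is measurable and has compact support. We assume that

$$0\le k\le K\le\text{const}\quad\text{for some continuous }k\not\equiv0. \tag{4}$$

For a nonzero continuous kernel $K\geq 0$ one takes $k=K$. With $u(z)=(z^\alpha)_{|\alpha|\le s}$, let $\widehat{\mathbf b}$ be any measurable minimizer of

$$\sum_{i=1}^nK(Z_i)\big(Y_i-\mathbf b^Tu(Z_i)\big)^2. \tag{5}$$

The local polynomial estimator is $\widehat m_{n,\gamma}(x_0)=(-h)^{-|\gamma|}\gamma!\,\widehat b_\gamma$.

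**Theorem 1.** Under (3) and (4) there is a constant $M_1$ such that for all $C>0$

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\big(n^r|\widehat m_{n,\gamma}(x_0)-\kappa(P)|>C\big)\le M_1C^{-2}.$$

This is proved in Section 5.

Both halves of the argument are written in terms of $\delta=h^p$. The choice of $h$ gives

$$\delta^2=\frac{c_0^{2p+d}}{nh^d},\qquad \delta h^{-|\gamma|}=c_0^{p-|\gamma|}n^{-r}. \tag{6}$$

Fix a closed ball $B$ centered at $0$ that contains the support of $K$. Applying (3) to one function $w\ge1_B$, we obtain a constant $A$ with

$$\delta^2\sum_{i=1}^n\mathbb P(Z_i\in B)\le A\qquad\text{for all }n. \tag{7}$$

## 3. OPTIMAL CONVERGENCE RATE

We use the notion of optimality in [7, Definition 5], written out for the order $n^r$.

**Definition 2.** The rate $r$ and the estimators $\widehat\kappa_n$ are *optimal* if

$$\limsup_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\big(n^r|\widehat\kappa_n-\kappa(P)|>C\big)=0 \tag{8}$$

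and if, for all estimators $\widetilde\kappa_n$ and all sequences $d_n$ with $d_n/n^r\to\infty$,

$$\limsup_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\big(d_n|\widetilde\kappa_n-\kappa(P)|>C\big)>0. \tag{9}$$

**Proposition 3.** Under (7) there is a constant $M_2$ such that for every $n$ with $h\le1$, every estimator $\widetilde\kappa_n$ and every $\varepsilon\in(0,1)$

$$\inf_{P\in\mathcal P_n}P\big(n^r|\widetilde\kappa_n-\kappa(P)|\le\varepsilon^2\big)\le M_2\,\varepsilon.$$

*Proof.* Choose a smooth function $g$, supported in $B$, that satisfies (2) on all of $\mathbb R^d$ and has $g^2\le V$ and $D_\gamma g(0)\ne0$. A small multiple of $z^\gamma\varphi(z)$ will do, where $\varphi$ is a smooth cutoff equal to $1$ near $0$.

Let $J_1,\dots,J_n$ be Bernoulli variables with mean $\varepsilon\delta^2$, independent of each other and of the covariables. For $t\in[0,1]$ let $P_t$ be the distribution of the sample with responses

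$$Y_i=t\,J_i\,g(Z_i)/\delta. \tag{10}$$

Its regression function and conditional variances are

$$m_t(x)=t\varepsilon\delta\,g\Big(\frac{x_0-x}h\Big),\qquad v_i(x)=t^2\varepsilon(1-\varepsilon\delta^2)\,g^2\Big(\frac{x_0-x}h\Big).$$

The $v_i$ are continuous and at most $V$, and $m_t$ satisfies (2) with the constant $t\varepsilon\delta h^{-s-\eta}L\le L$. Thus $P_t\in\mathcal P_n$. By (6),

$$\kappa(P_t)=t\varepsilon q\,n^{-r},\qquad\text{where } q=(-1)^{|\gamma|}c_0^{p-|\gamma|}D_\gamma g(0)\ne0.$$

A response can be nonzero only if $J_i=1$ and $Z_i\in B$. By (7), the probability that this happens for some $i$ is at most $\varepsilon A$. Otherwise the estimator equals $T=\widetilde\kappa_n((X_1,0),\dots,(X_n,0))$, which does not depend on $t$. Hence

$$P_t\big(n^r|\widetilde\kappa_n-\kappa(P_t)|\le\varepsilon^2\big)\le\varepsilon A+\mathbb P\big(|n^rT-t\varepsilon q|\le\varepsilon^2\big). \tag{11}$$

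For each value of $T$, the numbers $t$ with $|n^rT-t\varepsilon q|\le\varepsilon^2$ form an interval of length $2\varepsilon/|q|$. Integrating (11) over $t\in[0,1]$ proves the claim with $M_2=A+2/|q|$. □

The main theorem, Theorem 8 of [7], now follows. We obtain the value $1$ in (9), as in Stone's notion of optimality [8], whereas the proof in [7] gives the lower bound $1/4$.

**Theorem 4.** Let the design satisfy (3) with $f(x_0)>0$, and let the kernel satisfy (4). Then

$$r=\frac{s+\eta-|\gamma|}{2(s+\eta)+d}$$

is the optimal rate for $D_\gamma m(x_0)$ in the classes $\mathcal P_n(\mu,L,V,s,\eta)$, and the estimators $\widehat m_{n,\gamma}(x_0)$ are optimal. Moreover, for all estimators $\widetilde\kappa_n$, all $d_n$ with $d_n/n^r\to\infty$ and all $C>0$,

$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\big(d_n|\widetilde\kappa_n-\kappa(P)|>C\big)=1. \tag{12}$$

*Proof.* Theorem 1 gives (8). Fix $\varepsilon\in(0,1)$. For large $n$ we have $h\le1$ and $Cn^r/d_n\le\varepsilon^2$, so by Proposition 3 the supremum in (12) is at least $1-M_2\varepsilon$. This proves (12), and therefore (9). □

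## 4. DISCUSSION

The assumptions of Theorem 4 are no stronger than those used in the proof in [7]. Positivity of $f(x_0)$ is assumed in Theorem 4 of [7], on which Theorem 8 there rests. It cannot be omitted, since otherwise there might be no observations in $U$.

Kernels are introduced in [7] as measurable, nonnegative functions with compact support, but the proof there uses that $K$ is continuous and nonzero. Condition (4) covers all such kernels, and also the indicator of a cube mentioned in [7, Section 4]. Measurability alone is not sufficient. For a nonrandom design, one can set $K$ equal to zero at the countably many points $Z_i$ that occur for some $n$, and then (5) vanishes identically.

Boundary points need no separate argument. Suppose that the limit in (3) is $\int w\psi\,\mathrm dz$, where $\psi\ge0$ is locally integrable and $\int k\psi\,\mathrm dz>0$. Then (7) still holds. The only change in the proofs is that $\psi(z)$ replaces $f(x_0)$ in the matrix $\Gamma$ of Section 5.

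The models (10) use the freedom of the error distributions in $\mathcal P_n$, the class to which the theorem refers. Proposition 7 of [7], an auxiliary exponential bound for normal errors, is neither used nor reproved here.

If Proposition 3 is wanted for the subclass with $\mathsf N(0,V)$ errors, the union bound can be replaced by the following classical calculation. Given the covariables, put $\mathbf m=(m_t(X_i))_{i\le n}$. The total variation distance between $\mathsf N(\mathbf m,VI)$ and $\mathsf N(0,VI)$ is $2\Phi(\|\mathbf m\|/(2\sqrt V))-1\le\|\mathbf m\|/\sqrt V$, where $\Phi$ is the standard normal distribution function. By (7), $\mathbb E\|\mathbf m\|^2\le\varepsilon^2VA$. So (11) holds with $\varepsilon\sqrt A$ in place of $\varepsilon A$, where $T$ is now the estimator computed from the sample with $t=0$. Theorem 4 does not depend on this remark.

## 5. PROOFS

*Proof of Theorem 1.* Let $n$ be so large that $h\le1$ and $x_0-hB\subset U$. All $O$-terms below have nonrandom constants that do not depend on $n$, $i$, $C$ or $P\in\mathcal P_n$. Put

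$$\theta_\alpha=\frac{(-h)^{|\alpha|}}{\alpha!}D_\alpha m(x_0),\qquad \Delta=\widehat{\mathbf b}-\theta,\qquad u_i=u(Z_i),\qquad e_i=Y_i-\theta^Tu_i.$$

By (6),

$$n^r|\widehat m_{n,\gamma}(x_0)-\kappa(P)|\le\gamma!\,c_0^{p-|\gamma|}\,\|\Delta\|/\delta, \tag{13}$$

so it suffices to bound $\|\Delta\|/\delta$.

The number $\theta^Tu_i$ is the Taylor polynomial of $m$ at $x_0$, evaluated at $X_i$. Taylor's formula and (2) therefore give, on $\{Z_i\in B\}$,

$$\mathbb E[e_i\,|\,X_i]=O(\delta),\qquad \mathbb E[e_i^2\,|\,X_i]\le V+O(\delta^2). \tag{14}$$

Set

$$G=\delta^2\sum_{i=1}^nk(Z_i)\,u_iu_i^T,\qquad S=\delta^2\sum_{i=1}^nK(Z_i)\,e_iu_i.$$

Every minimizer of (5) satisfies the normal equations $\sum_iK(Z_i)(e_i-\Delta^Tu_i)u_i=0$. Multiplying them by $\delta^2\Delta^T$ and using $k\le K$, we get

$$\Delta^TG\Delta\le\delta^2\sum_{i=1}^nK(Z_i)(\Delta^Tu_i)^2=\Delta^TS\le\|\Delta\|\,\|S\|. \tag{15}$$

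Each entry of $G$ and of $S$ has the form $\delta^2\sum_i\xi_i$ with independent $\xi_i$. Since $k$ and $K$ are bounded and vanish outside $B$, (14) gives $\mathbb E\xi_i^2=O(\mathbb P(Z_i\in B))$. By (7), every entry thus has variance $O(\delta^2)$. As for the means, (14) and (7) give $\mathbb ES=O(\delta)$, while (3) and (6) give

$$\mathbb EG\longrightarrow\Gamma=c_0^{2p+d}\int k(z)\,u(z)u(z)^Tf(x_0)\,\mathrm dz.$$

Consequently $\mathbb E\|S\|^2=O(\delta^2)$, and $G\to\Gamma$ in probability. This convergence is uniform in $P$, because the distribution of $G$ depends only on the design.

The matrix $\Gamma$ is positive definite, since a nonzero polynomial vanishes only on a Lebesgue null set. Let $2\lambda$ be its smallest eigenvalue. If $\|G-\Gamma\|\le\lambda$ in operator norm, then $\Delta^TG\Delta\ge\lambda\|\Delta\|^2$, and (15) yields $\lambda\|\Delta\|\le\|S\|$. By Markov's inequality,

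$$P(\|\Delta\|>C\delta)\le P(\|G-\Gamma\|>\lambda)+\frac{\mathbb E\|S\|^2}{(\lambda C\delta)^2}=o(1)+O(C^{-2})$$

uniformly in $P\in\mathcal P_n$. Together with (13), this proves the theorem. □
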